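# Global velocity-free task-space regulator for uncertain revolute manipulators with sinusoidal disturbances of unknown frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study task-space regulation of robot manipulators from position measurements, under a disturbance made of a constant and at most $N$ sinusoids of unknown frequencies. We construct a smooth, time-invariant, finite-dimensional controller that depends only on $N$ and on the dimensions of the joint and task spaces. It uses no model of the inertia, gravity or kinematics, and no numerical bounds. The model coefficients are assumed bounded, as they are for revolute arms, and the target must be attained at some nonsingular configuration. Then, from every initial state, the closed-loop solution is bounded and the regulation error and joint velocity tend to zero. A variant achieves global tracking when a joint reference and its regressor are available and the disturbance is independent of the configuration.

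## 1. Introduction

Motors, gears and vibrating supports expose robot manipulators to sinusoidal disturbances. The standard tool for removing them is the internal model principle (Francis and Wonham, 1976), which has been made adaptive to handle unknown frequencies (Nikiforov, 1998; Serrani et al., 2001). For Euler–Lagrange systems, Lu et al. (2019) reject unknown frequencies globally by feeding back the velocity. The output-feedback law of He and Lu (2023) also needs the velocity error. The recent disturbance observer of He and Huang (2026) uses the full state and the plant model.

Velocity measurements can be replaced by a filter of the position, as Berghuis and Nijmeijer (1993) and Kelly (1993) showed for known gravity. Ortega et al. (1995) treated unknown gravity semiglobally. Zhang et al. (2000) obtained global adaptive tracking with a known regressor and a gain selected from bounds on the model. Adaptive position-feedback laws have also been extended to the sinusoidal disturbances of repetitive tasks (see the abstract of doi:10.1007/s10846-016-0405-5). Among recent results, Patil (2026) allows general smooth disturbances and obtains exponential convergence, but the design is semiglobal, contains signum terms and uses the inertia matrix. Gkesoulis et al. (2026) and Paul and Jagtap (2026) confine the error to a prescribed funnel, provided that a design parameter is small enough for the given plant. Uncertain kinematics is usually handled through an approximate Jacobian (Cheah et al., 2003) or a kinematic regressor (Wang, 2014).

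The closest work is that of Wu, Jayawardhana and Xu (2025). Their Proposition 4.1 gives a smooth velocity-free task-space regulator that rejects sinusoidal joint torques and end-effector forces. It requires the frequencies, the gravity torque and the Jacobian to be known, and the motion to stay where the Jacobian has full rank. They pose the case of an uncertain exosystem as an open question and name tracking as a further one.

The present paper removes all four requirements, given a bound $N$ on the number of frequencies and bounded model coefficients (Property 3 below).

- Proposition 3.1 answers the question on uncertain exosystems. It keeps the known Jacobian and the rank condition, while the frequencies and gravity are unknown.
- Proposition 4.1, the main result, also dispenses with the Jacobian and with the rank condition along the motion. One smooth controller of order $2(n+1)(N+1)$ globally regulates every such $n$-joint arm to every target that is attained at a nonsingular configuration.
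- Proposition 5.1 gives global tracking with unknown inertial parameters and frequencies. It needs a joint reference, its regressor, and a disturbance independent of the configuration.

To our knowledge, these results are new. Their cost, compared with the fixed gains of Wu et al. (2025), is a nonlinear law with an adaptive gain.

Several ingredients are borrowed. The internal model is a saturated form of Nikiforov's. Injecting damping through the filter, and realizing the adaptive law by integration by parts, follow Zhang et al. (2000). The separation of kinematic and dynamic loops is in the spirit of Wang (2014). Monotone gains are standard in high-gain adaptive control (Ilchmann, 1993), and letting such a gain scan a dense family of controllers is due to Mårtensson (1985).

The new step is a dichotomy (Lemma 3.2). If the gain stays bounded, then the unmeasured velocity converges, whether or not the gain has become large enough for a Lyapunov argument. If the gain diverges, then the arm follows a commanded velocity with an integral square error that is negligible compared with the gain. A kinematic argument excludes the second case.

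Section 2 states the problem and analyzes the internal model. Sections 3 and 4 treat known and unknown kinematics, Section 5 treats tracking, and Section 6 concludes.

*Notation:* $|\cdot|$ is the Euclidean or Frobenius norm, and smooth means $C^\infty$. We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\nu(x)=x/\langle x\rangle$. The map $\nu$ is the gradient of $\langle\cdot\rangle$ and is 1-Lipschitz. The letter $c$ denotes positive constants that may change between occurrences. They may depend on the plant and on the solution considered, but not on time or on the parameter $\epsilon$. Constants $c_\epsilon$ may also depend on $\epsilon$.

## 2. Preliminaries

### 2.1. Mathematical model of robotic systems

Consider a manipulator with joint position $q\in\mathbb R^n$ and task position $x\in\mathbb R^m$, where $m\le n$:

$$x=f(q),\qquad H(q)\ddot q+C(q,\dot q)\dot q+g(q)=u+d. \tag{1}$$

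Here $H$ is the inertia matrix, $C$ the Coriolis matrix, $g$ the gravity torque, $u$ the control and $d$ the disturbance. The Jacobian is $J=\partial f/\partial q$. All maps are smooth and have the following properties.

*Property 1.* $H(q)=H^{\mathsf T}(q)\ge h_0I$ for some $h_0>0$.

*Property 2.* $\dot H-2C$ is skew-symmetric, that is, $\dot H=C+C^{\mathsf T}$.

*Property 3.* $C(q,\xi)=\sum_i\xi_iC_i(q)$, and $H,C_i,g,J$ are bounded together with their first derivatives.

Property 3 holds by periodicity for revolute arms with Cartesian task coordinates. None of the bounds is known to the controller.

**Assumption 2.1.** The disturbance is generated by

$$\dot w=Sw,\qquad d=D(q)w, \tag{2}$$

where $S$ is diagonalizable over $\mathbb C$ with spectrum contained in $\{0,\pm i\omega_1,\dots,\pm i\omega_N\}$ for some real $\omega_j$. The map $D$ is smooth and is bounded together with its first derivatives. Only $N$ is known.

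This includes the disturbances $D(q)=D_1+J^{\mathsf T}(q)D_2$ of Wu et al. (2025), and it also admits constant loads.

### 2.2. Problem formulation

Let $x_d$ be a constant target. With $\xi=\dot q$ and $b(t,q)=D(q)w(t)-g(q)$, the system becomes

$$\dot q=\xi,\qquad H\dot\xi+C\xi=u+b,\qquad e=f(q)-x_d. \tag{3}$$

**Problem 2.1.** Find a smooth controller

$$\dot x_c=f_c(x_c,e,q),\qquad u=h_c(x_c,e,q) \tag{4}$$

that achieves $e(t)\to0$ and $\xi(t)\to0$ in each of the following settings.

- **Q1.** The controller may use $N$ and $J(\cdot)$. Convergence is required for motions along which $J$ has uniformly full row rank.
- **Q2.** The controller may use only $n,m,N$. Convergence, and boundedness of the whole state, are required for every solution.

For Q2 we need a reachability condition.

**Assumption 2.2.** There is an unknown $q_0$ with $f(q_0)=x_d$ and $\operatorname{rank}J(q_0)=m$.

### 2.3. Dissipativity of a saturated internal model

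Fix a smooth, bounded, odd function $\sigma$ with $0\le\sigma'\le1$ and $\sigma(r)=r$ on $[-1,1]$. For $k\ge1$ put

$$\sigma_k(r)=k^{1/4}\sigma(k^{-1/4}r),$$

acting entrywise on vectors and matrices. Let $\ell=2N+1$ and let $B$ be the first unit vector of $\mathbb R^\ell$. Let $A\in\mathbb R^{\ell\times\ell}$ have $-1$ on the diagonal, $1$ on the superdiagonal and zeros elsewhere. Since

$$-2x^{\mathsf T}Ax=x_1^2+x_\ell^2+\sum_{i<\ell}(x_i-x_{i+1})^2,$$

there is $a_0>0$ with $x^{\mathsf T}Ax\le-a_0|x|^2$.

We estimate $b$ by

$$\dot\eta=\eta A-uB^{\mathsf T},\qquad \phi=\sigma_k(\eta),\qquad \hat b=\phi\,\sigma_k(\hat\theta), \tag{5}$$

$$\dot{\hat\theta}=\phi^{\mathsf T}s-\hat\theta+\sigma_k(\hat\theta), \tag{6}$$

with $\eta\in\mathbb R^{n\times\ell}$ and $\hat\theta\in\mathbb R^\ell$. For now, $u$, $s$ and $k\ge1$ are arbitrary continuous signals. The next lemma takes the place of the lossless property that is available when the frequencies are known.

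**Lemma 2.1.** *Consider a solution of (3), (5), (6) under Properties 1–3 and Assumption 2.1. There is $k_*$ such that, for each $\epsilon>0$, some $C^1$ function $W_\epsilon(t)\ge0$ satisfies*

$$\dot W_\epsilon\le-s^{\mathsf T}(b-\hat b)+c_\epsilon k^{1/2}|s|^2+\epsilon|\xi|^2\qquad\text{whenever }k\ge k_*. \tag{7}$$

*Proof.* We first parametrize $b$. Define $\theta\in\mathbb R^\ell$ by

$$\Pi(\lambda):=\lambda\prod_{j=1}^N(\lambda^2+\omega_j^2)=(\lambda+1)^\ell-\sum_{i=1}^\ell\theta_i(\lambda+1)^{\ell-i}.$$

Extend $w$ to negative times by (2), and let $\eta^*(t,q)$ have the columns

$$\eta_i^*(t,q)=\int_0^\infty\frac{\tau^{i-1}\exp(-\tau)}{(i-1)!}\,b(t-\tau,q)\,d\tau .$$

Both $\eta^*$ and $\partial_q\eta^*$ are bounded. Moreover, $(\partial_t+1)\eta_1^*=b$ and $(\partial_t+1)\eta_i^*=\eta_{i-1}^*$ for $i>1$. Because $\Pi(S)=0$ and $\Pi(0)=0$, we have $\Pi(\partial_t)\eta_\ell^*=0$. Therefore

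$$\partial_t\eta^*=\eta^*A+bB^{\mathsf T},\qquad b=\eta^*\theta .$$

Note that $\theta$ does not depend on $q$.

Along the solution, set $z=\eta-\eta^*+H\xi B^{\mathsf T}$. Property 2 gives $\frac{d}{dt}(H\xi)=C^{\mathsf T}\xi+u+b$, so the input cancels in

$$\dot z=zA-H\xi B^{\mathsf T}A+C^{\mathsf T}\xi B^{\mathsf T}-(\partial_q\eta^*)\xi .$$

Thus $|\dot z-zA|\le c(|\xi|+|\xi|^2)$. Using $|z|\le\langle z\rangle$ and Young's inequality,

$$\frac{d}{dt}\langle z\rangle\le-\frac{a_0}{2}\frac{|z|^2}{\langle z\rangle}+c|\xi|^2. \tag{8}$$

Choose $k_*\ge1$ so that $k_*^{1/4}$ bounds all entries of $\eta^*$ and $\theta$, and let $k\ge k_*$. Then $\sigma_k(\eta^*)=\eta^*$. Comparing both $\phi$ and $\eta^*$ with $\sigma_k(\eta^*+z)$ gives

$$|\phi-\eta^*|\le c|\xi|+\min\{|z|,ck^{1/4}\}.$$

Considering $|z|\le1$ and $|z|>1$ separately, we obtain

$$|b-\phi\theta|^2\le c|\xi|^2+ck^{1/4}|z|^2/\langle z\rangle .$$

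By (8), a suitable constant multiple $W$ of $\langle z\rangle$ therefore satisfies

$$\dot W\le c_0|\xi|^2-k^{-1/4}|b-\phi\theta|^2$$

for some $c_0>0$.

Finally, put $\tilde\theta=\hat\theta-\theta$ and $\zeta=\hat\theta-\sigma_k(\hat\theta)$. If $\zeta_i\ne0$, then $\sigma_k(\hat\theta_i)$ has the sign of $\zeta_i$ and modulus at least $k^{1/4}\ge|\theta_i|$. Hence $\tilde\theta^{\mathsf T}\zeta\ge|\zeta|^2$. Also,

$$b-\hat b=(b-\phi\theta)-\phi\tilde\theta+\phi\zeta .$$

For $W_\epsilon=\frac12|\tilde\theta|^2+(\epsilon/c_0)W$ it follows that

$$\begin{aligned}\dot W_\epsilon+s^{\mathsf T}(b-\hat b)&\le s^{\mathsf T}\phi\zeta-|\zeta|^2+s^{\mathsf T}(b-\phi\theta)-\frac{\epsilon|b-\phi\theta|^2}{c_0k^{1/4}}+\epsilon|\xi|^2\\&\le\Big(\frac{|\phi|^2}{4}+\frac{c_0k^{1/4}}{4\epsilon}\Big)|s|^2+\epsilon|\xi|^2 .\end{aligned}$$

Since $|\phi|^2\le ck^{1/2}$, this is (7). ∎

## 3. Velocity-free control with known Jacobian

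This section builds the torque loop used throughout the paper and applies it to Q1. Let $v=v(e,q,k)\in\mathbb R^n$ be a smooth velocity command, and let $\gamma\in\{0,1\}$. The controller state is $(\eta,k,\chi,\vartheta)$, with $\chi\in\mathbb R^n$ and $\vartheta\in\mathbb R^\ell$. Define

$$y=\chi+kq,\qquad Y=|y|^2+|y|^4,\qquad \psi=\phi/k,\qquad \hat\theta=\vartheta+\psi^{\mathsf T}y,$$

where $\phi=\sigma_k(\eta)$. The controller is

$$\begin{aligned}
u&=-k(1+|y|^2)y-\phi\,\sigma_k(\hat\theta),\\
\dot\eta&=\eta A-uB^{\mathsf T},\\
\dot k&=Y+|v|^2+\gamma|\nu(e)|^2,\\
\dot\chi&=-\dot k\,q-k(v+y)-y,\\
\dot\vartheta&=-\vartheta+\sigma_k(\hat\theta)-\dot\psi^{\mathsf T}y .
\end{aligned}\tag{9}$$

In the last two lines, $\dot k$ and $\dot\psi=(\partial_\eta\psi)\dot\eta+(\partial_k\psi)\dot k$ stand for the expressions supplied by the preceding lines. Hence (9) has the form (4), with no algebraic loop. Its order is $2(n+1)(N+1)$.

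The gain ranges over $k\ge1$, and the other initial values are arbitrary. Using $\ln(k-1)$ as a state gives a realization on a full Euclidean space.

With the unmeasured signal $s=\xi-v-y$, direct differentiation gives

$$\dot y=ks-y=k(\xi-v)-(k+1)y, \tag{10}$$

and then shows that $\hat\theta$ obeys (6). We require that, along solutions, the command satisfy

$$|v|\le c,\qquad |\dot v|\le ck^{1/4}|\xi|+ck^{-3/4}\dot k. \tag{11}$$

The gain update does not see $\xi$, so we must exclude fast motions that it fails to detect. This is done by the following lemma, proved in the Appendix.

**Lemma 3.1.** *Let $\xi,y,\rho$ be $C^1$ on $[0,T)$, with $T\le\infty$. Let $v$ and $k\ge1$ be continuous and bounded, and let (10) hold. Suppose that $Y$ and $|v|^2$ are integrable, that $\rho\ge1$, and that*

$$c^{-1}|\xi|\le\rho\le c(1+|\xi|),\qquad|\dot\rho|\le c(1+Y)\rho,\qquad|\dot\xi|\le c(\rho^2+Y). \tag{12}$$

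*Then $\xi$ and $y$ are bounded. If $T=\infty$, both tend to zero.*

**Lemma 3.2.** *Under Properties 1–3 and Assumption 2.1, consider a solution of (3), (9) on its maximal interval $[0,T)$, and suppose that (11) holds.*

*(a) If $k$ is bounded, then $T=\infty$, the signals $\xi,y,\eta,\vartheta,u$ are bounded, and $\xi$, $y$, $v$, $\gamma e$, $u+b$ tend to zero.*

*(b) If $k$ is unbounded, then*

$$\mathcal E(t):=\int_0^t\big(|\xi-v|^2+Y\big)\,d\tau=o\big(k(t)\big)\qquad\text{as }t\to T. \tag{13}$$

*Proof.* (a) By the gain update, $Y$, $|v|^2$ and $\gamma|\nu(e)|^2$ are integrable. The saturations make $\hat b$ bounded, so $|u+b|\le c(1+Y)$. Put $\rho=(1+\xi^{\mathsf T}H\xi)^{1/2}$. Property 2 gives $\rho\dot\rho=\xi^{\mathsf T}(u+b)$, and (12) follows from this and (3). By Lemma 3.1, $\xi$ and $y$ are bounded.

It follows that $u$ and $\dot k$ are bounded. Since $A$ is Hurwitz, so are $\eta$, $\dot\eta$ and $\dot\psi$, and then so is $\vartheta$. The remaining states, $q$ and $\chi=y-kq$, are bounded on finite intervals. Thus $T=\infty$, and Lemma 3.1 gives $\xi,y\to0$.

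The signals $v$ and $\gamma\nu(e)$ are square integrable with bounded derivatives, so they tend to zero. Finally, $H\xi\to0$, and its derivative $C^{\mathsf T}\xi+u+b$ has a bounded derivative. Barbalat's lemma gives $u+b\to0$.

(b) Since $k$ is nondecreasing, $k\to\infty$. From (3), (9) and (10),

$$H\dot s+Cs=-kHs-k(1+|y|^2)y+(b-\hat b)+\Omega, \tag{14}$$

where $\Omega=Hy-H\dot v-C(v+y)$.

Each of $|v|$, $|y|$ and $|y|^2$ is at most $\dot k^{1/2}$. From $\xi=s+v+y$ and the boundedness of $v$ we get

$$|\xi|^2\le3|s|^2+3\dot k,\qquad |C(v+y)|\le c(1+|y|)|s|+c\dot k^{1/2}.$$

Together with (11), this yields

$$|s^{\mathsf T}\Omega|\le c(k^{1/4}+|y|)|s|^2+ck^{1/4}\dot k^{1/2}|s|+ck^{-3/4}\dot k\,|s|. \tag{15}$$

The Coriolis term $|y||s|^2$ is handled by the quartic part of the gain update. Considering $|y|\le k^{1/2}$ and $|y|>k^{1/2}$ separately shows that

$$|y|\le k^{1/2}+k^{-3/2}|y|^4\le k^{1/2}+k^{-3/2}\dot k .$$

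Fix $\epsilon>0$. Young's inequality turns (15) into

$$|s^{\mathsf T}\Omega|\le2\epsilon\dot k+c_\epsilon\big(k^{1/2}+k^{-3/2}\dot k\big)|s|^2. \tag{16}$$

Define

$$V=\tfrac12s^{\mathsf T}Hs+\tfrac12|y|^2+\tfrac14|y|^4+W_\epsilon .$$

When $V$ is differentiated using (10), (14) and Property 2, the terms $k(1+|y|^2)y^{\mathsf T}s$ cancel. By (7) and (16), for $k\ge k_*$,

$$\dot V\le-\big(h_0k-c_\epsilon k^{1/2}\big)|s|^2-Y+5\epsilon\dot k+c_\epsilon k^{-3/2}\dot k\,V .$$

Consequently, from some time $t_\epsilon<T$ on,

$$\dot V\le-|s|^2-Y+5\epsilon\dot k+c_\epsilon k^{-3/2}\dot k\,V. \tag{17}$$

However fast $k$ grows, $\int_0^Tk^{-3/2}\dot k\,dt\le2$. Gronwall's inequality therefore gives $V\le c_\epsilon k$ on $[t_\epsilon,T)$. Inserting this bound in the last term of (17) and integrating, we obtain

$$\int_{t_\epsilon}^t(|s|^2+Y)\,d\tau\le V(t_\epsilon)+5\epsilon k(t)+c_\epsilon k(t)^{1/2}.$$

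Since $\epsilon$ is arbitrary, $\int_0^t(|s|^2+Y)\,d\tau=o(k(t))$. Now (13) follows from $|\xi-v|^2\le2|s|^2+2Y$. ∎

A transposed-Jacobian command now solves Q1.

**Proposition 3.1.** *Consider (3) under Properties 1–3 and Assumption 2.1, with the controller (9) and*

$$v=-J^{\mathsf T}(q)\nu(e),\qquad\gamma=0 .$$

*Every solution exists for all $t\ge0$, the signals $\xi,y,\eta,\vartheta,k,u$ are bounded, and $\xi\to0$ and $J^{\mathsf T}(q)\nu(e)\to0$. If the smallest eigenvalue of $JJ^{\mathsf T}$ along the solution is bounded away from zero for large $t$, then $e\to0$.*

*Proof.* Property 3 gives (11). Moreover,

$$\frac{d}{dt}\langle e\rangle=-v^{\mathsf T}\xi\le-\tfrac12|v|^2+\tfrac12|\xi-v|^2 .$$

Therefore

$$k(t)-k(0)=\int_0^t(Y+|v|^2)\,d\tau\le2\langle e(0)\rangle+\mathcal E(t).$$

If $k$ were unbounded, this would contradict (13). So Lemma 3.2(a) applies, and the last assertion follows from $v\to0$. ∎

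**Remark 3.1.** These proofs use the bounds in Property 3 and Assumption 2.1 only at the points $q(t)$. Proposition 3.1 therefore also applies to arms with prismatic joints, for motions confined to a compact set on which $J$ has full rank. This is the setting of the invariance argument in Wu et al. (2025).

## 4. Velocity-free control with unknown kinematics

To solve Q2 we keep (9) and change the command. The gain will select among local models of the kinematics, and it will keep growing as long as a regulation error persists.

Fix a smooth nonincreasing $\beta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. A *local model* is a triple $\mu=(\hat q,\hat J,r)$ with rational entries, where $\hat q\in\mathbb R^n$, $\hat J\in\mathbb R^{m\times n}$ has rank $m$, and $r>0$. With $\hat J^+=\hat J^{\mathsf T}(\hat J\hat J^{\mathsf T})^{-1}$, put

$$p_\mu(e,q)=\hat q-\beta\big(|q-\hat q|/r\big)\,\hat J^+\big[\nu(e)-\hat J(q-\hat q)\big]. \tag{18}$$

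Far from $\hat q$, this map returns $\hat q$. Near $\hat q$, it makes a Newton-type correction from the measured error. It is smooth, and it is bounded on $\mathbb R^m\times\mathbb R^n$, together with its first derivatives, by a number $\Lambda_\mu\ge1$ that does not depend on the plant.

**Lemma 4.1.** *Under Assumption 2.2, there are a local model $\mu$, a point $q_*$ and constants $c_1,c_2>0$ with the following property. For all $q,\xi\in\mathbb R^n$, the vectors $e=f(q)-x_d$ and $v=\nu(p_\mu(e,q)-q)$ satisfy*

$$|v|^2+|\nu(e)|^2\le-c_1\,\nu(q-q_*)^{\mathsf T}\xi+c_2|\xi-v|^2. \tag{19}$$

*Proof.* Let $E(q)=\nu(f(q)-x_d)$, so that $E(q_0)=0$ and $\partial E(q_0)=J(q_0)$. Given a small $\delta>0$, choose a rational $r>0$ such that $|\partial E-J(q_0)|\le\delta$ on $|q-q_0|\le3r$. Then choose rational $\hat J$ and $\hat q$ with

$$|\hat J-J(q_0)|\le\delta,\qquad|\hat q-q_0|\le r,\qquad|E(\hat q)|\le\delta r .$$

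For small $\delta$, the matrix $\hat J$ has rank $m$ and $|\hat J^+|\le K$, with $K$ independent of $\delta$.

On $|q-\hat q|\le2r$, the map $G(q)=E(q)-\hat J(q-\hat q)$ satisfies $|\partial G|\le2\delta$ and $|G|\le5\delta r$. Hence $P(q)=p_\mu(f(q)-x_d,q)$ satisfies, on all of $\mathbb R^n$,

$$|P-\hat q|\le5K\delta r,\qquad|\partial P|\le K\delta\,(2+5\sup|\beta'|).$$

Fix $\delta$ so small that these bounds are at most $r$ and $1/2$, respectively. Then $P$ is a contraction, and its fixed point $q_*$ lies where the cutoff in (18) equals $1$. Multiplying $q_*-\hat q=-\hat J^+G(q_*)$ by $\hat J$ gives $E(q_*)=0$.

Put $\tilde q=q-q_*$ and $F=q-P(q)$, so that $v=-\nu(F)$. The contraction estimate gives

$$\tfrac12|\tilde q|\le|F|\le\tfrac32|\tilde q|,\qquad\tilde q^{\mathsf T}F\ge\tfrac12|\tilde q|^2\ge\tfrac13|\tilde q||F| .$$

The function $x\mapsto x/\langle x\rangle$ is increasing and concave on $[0,\infty)$ and vanishes at $0$. Thus

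$$\tfrac23|v|\le|\nu(\tilde q)|\le2|v|,\qquad \nu(\tilde q)^{\mathsf T}v\le-\tfrac29|v|^2 .$$

It follows that

$$\nu(\tilde q)^{\mathsf T}\xi\le-\tfrac29|v|^2+2|v||\xi-v|\le-\tfrac19|v|^2+9|\xi-v|^2 .$$

Since $E$ is smooth, bounded and zero at $q_*$, we also have $|E(q)|\le c|\nu(\tilde q)|\le c|v|$. These two inequalities give (19). ∎

List the local models as $\mu_1,\mu_2,\dots$ so that each occurs infinitely often. Choose numbers $k_j$ with

$$k_j\ge\Lambda_{\mu_j}^4,\qquad k_{j+1}>4jk_j ,$$

and define

$$\beta_j(k)=\beta\Big(\frac{k}{2jk_j}\Big)-\beta\Big(\frac{k}{k_j}\Big),\qquad p(e,q,k)=\sum_{j\ge1}\beta_j(k)\,p_{\mu_j}(e,q). \tag{20}$$

The function $\beta_j$ takes values in $[0,1]$, vanishes outside $[k_j,4jk_j]$, and equals $1$ on $[2k_j,2jk_j]$. The supports are disjoint and locally finite, so $p$ is smooth. Also $|\beta_j'(k)|\le4\sup|\beta'|/k$. Therefore

$$|p|,\ |\partial_ep|,\ |\partial_qp|\le k^{1/4},\qquad|\partial_kp|\le ck^{-3/4}. \tag{21}$$

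We can now state the main result.

**Proposition 4.1.** *Consider the controller (9) with*

$$v=\nu\big(p(e,q,k)-q\big),\qquad\gamma=1 .$$

*It is smooth and time-invariant, has order $2(n+1)(N+1)$, and depends only on $n,m,N$. For every system (3) satisfying Properties 1–3 and Assumptions 2.1 and 2.2, and for every initial state of the plant, exosystem and controller, the closed-loop solution exists and is bounded on $[0,\infty)$. Moreover,*

$$\lim_{t\to\infty}e(t)=0,\qquad\lim_{t\to\infty}\xi(t)=0,\qquad\lim_{t\to\infty}\big(u+d-g(q)\big)=0 .$$

*Proof.* We have $|v|\le1$, and (21) together with $\dot e=J\xi$ gives (11). So Lemma 3.2 applies.

Suppose first that $k$ is bounded. Part (a) gives the three limits and bounds all states except $q$ and $\chi$. It also gives $v\to0$, that is, $p-q\to0$. By (21), $q$ is bounded, and so is $\chi=y-kq$.

It remains to exclude an unbounded $k$. In that case (13) holds, and in particular $\mathcal E\le ck$ on $[0,T)$. We first show that unsuitable local models cannot carry the arm too far. Whenever $|q|\ge k^{1/4}+1$, (21) gives $|v|^2\ge1/2$, and hence

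$$|\xi|\le1+|\xi-v|\le3|v|^2+|\xi-v|^2\le3\dot k+\dot{\mathcal E}.$$

Given $t$, integrate this from the last time in $[0,t]$ at which $|q|\le k^{1/4}+1$, or from $0$ if there is none. The result is

$$|q(t)|\le|q(0)|+k(t)^{1/4}+1+3k(t)+\mathcal E(t)\le ck(t). \tag{22}$$

Let $\mu$ and $q_*$ be given by Lemma 4.1. Take any $j$ with $\mu_j=\mu$ and $2k_j>k(0)$. Let $t_j\le t_j'$ be the first times at which $k$ equals $2k_j$ and $2jk_j$. On $[t_j,t_j']$ we have $p=p_\mu$, so (19) gives

$$\dot k\le-c_1\frac{d}{dt}\langle q-q_*\rangle+(1+c_2)\dot{\mathcal E}.$$

Integrating, and using (22) at $t_j$, we find

$$2(j-1)k_j\le ck_j+(1+c_2)\,\mathcal E(t_j'),$$

with constants independent of $j$. Divide by $k(t_j')=2jk_j$ and let $j\to\infty$ through the indices with $\mu_j=\mu$. The left side tends to $1$, while by (13) the right side tends to $0$. This contradiction shows that $k$ is bounded. ∎

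**Remark 4.1.** Consider the planar two-link arm of Wu et al. (2025), for which $\det J=l_1l_2\sin q_2$. Assumption 2.2 holds exactly when $|l_1-l_2|<|x_d|<l_1+l_2$. For such a target, the outstretched configuration pointing toward $x_d$ has $J^{\mathsf T}e=0$ and $e\ne0$. With $d=0$ and matching controller states, it is an equilibrium of their closed loop. Their rank condition therefore cannot simply be omitted. Proposition 4.1 gives convergence from this configuration as well, without knowledge of the link lengths or masses.

**Remark 4.2.** A bound on the number of frequencies is necessary in the class (4), by a standard internal model argument. Let $d=d_0\sum_{j=1}^N\cos\omega_jt$, with $d_0\ne0$ and rationally independent $\omega_j$, and take its minimal exosystem. Suppose that a closed-loop solution is bounded and that $\xi\to0$.

On an orbit in its $\omega$-limit set, $q$ is constant and $d=g(q)-h_c(x_c,e,q)$. Repeated differentiation expresses $w$ as a smooth function of $x_c$ along that orbit. Passing to the compact closure of the orbit, the image of this function contains an $N$-torus. Smooth maps do not increase Hausdorff dimension, so $\dim x_c\ge N$. For fixed $n$, the order of (9) thus has the optimal growth in $N$.

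## 5. Extension to tracking

For a moving target, the required torque is generally not a finite sum of sinusoids. We therefore add the usual regressor, evaluated along the reference.

**Assumption 5.1.** The matrix $D$ in (2) is constant. The target is $x_d(t)=f(q_d(t))$, where $q_d$ is smooth and $\dot q_d,\ddot q_d$ are bounded. Moreover,

$$H(q_d)\ddot q_d+C(q_d,\dot q_d)\dot q_d+g(q_d)=Z(t)a,$$

where $a\in\mathbb R^{n_a}$ is unknown, $Z$ is smooth, and $Z,\dot Z$ are bounded. The signals $q_d,Z,\dot Z$ are available.

Let $Z_j$ be the $j$th column of $Z$. In (9) and in the definition of $y$, replace $q$ by $\tilde q=q-q_d$. Take $v=-\nu(\tilde q)$, $\gamma=0$ and

$$\phi=\big[\sigma_k(\eta),\ \Xi_1,\dots,\Xi_{n_a},\ Z\big],\qquad\dot\Xi_j=\Xi_jA+Z_jB^{\mathsf T}. \tag{23}$$

The dimension of $\vartheta$ is enlarged to match. The derivative of $\psi=\phi/k$ is still computable without velocity measurements.

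**Proposition 5.1.** *Under Properties 1–3 and Assumptions 2.1 and 5.1, every solution of this closed loop exists for all $t\ge0$. The controller state and the torque are bounded, and $q-q_d$, $\dot q-\dot q_d$ and $f(q)-x_d$ tend to zero.*

*Proof.* Put $\tilde\xi=\xi-\dot q_d$ and $s=\tilde\xi-v-y$, and redefine $b=d-Za$. Then

$$H\dot{\tilde\xi}+C(q,\xi)\tilde\xi=u+b+\Delta,$$

where

$$\Delta=[H(q_d)-H(q)]\ddot q_d+[C(q_d,\dot q_d)-C(q,\xi)]\dot q_d+g(q_d)-g(q).$$

By Property 3 and $\min\{1,|\tilde q|\}\le\sqrt2\,|v|$,

$$|\Delta|\le c(|\tilde\xi|+|v|),\qquad|C(q,\xi)|\le c(1+|\tilde\xi|). \tag{24}$$

Equations (6), (10) and (11) hold with $\tilde\xi$ in place of $\xi$. We check the remaining steps of Lemmas 2.1 and 3.2.

*Lemma 2.1.* Construct $\eta_d^*(t)$ and $\theta_d$ as in its proof, with $d$ in place of $b$. The $\Xi_j$ are bounded, so $\eta^*=\eta_d^*-\sum_ja_j\Xi_j$ is bounded. It satisfies $\dot\eta^*=\eta^*A+bB^{\mathsf T}$. For

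$$\theta=\operatorname{col}(\theta_d,a_1\theta_d,\dots,a_{n_a}\theta_d,-a)$$

we have $b-\phi\theta=(\eta^*-\sigma_k(\eta))\theta_d$. The variable $z=\eta-\eta^*+H\tilde\xi B^{\mathsf T}$ obeys

$$\dot z-zA=-H\tilde\xi B^{\mathsf T}A+(C^{\mathsf T}\tilde\xi+\Delta)B^{\mathsf T},$$

and the norm of the right side is at most $c(|\tilde\xi|+|v|+|\tilde\xi|^2)$. We still have $|\phi|\le ck^{1/4}$. Hence (8) and (7) hold with $|\tilde\xi|^2+|v|^2$ in place of $|\xi|^2$.

*Lemma 3.2(b).* The term $\Delta$ is added to $\Omega$. By (24), the bound on $|s^{\mathsf T}\Omega|$ increases by at most $c|s|^2+c\dot k^{1/2}|s|$, so (15) is unchanged. Since $|\tilde\xi|^2+|v|^2\le3|s|^2+4\dot k$, inequality (17) holds with $6\epsilon$ in place of $5\epsilon$. This gives (13) for $\tilde\xi$ if $k$ is unbounded.

*Lemma 3.2(a).* If $k$ is bounded, put $\rho=(1+\tilde\xi^{\mathsf T}H\tilde\xi)^{1/2}$. Then $\rho\dot\rho=\tilde\xi^{\mathsf T}(u+b+\Delta)$ and $|u+b+\Delta|\le c(\rho+Y)$, so (12) holds for $\tilde\xi$. The added columns of $\phi$ are bounded and have bounded derivatives. As before, $T=\infty$, the signals $\tilde\xi,y,\eta,\vartheta,u$ are bounded, and $\tilde\xi,y,v\to0$.

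Finally, $\frac{d}{dt}\langle\tilde q\rangle=-v^{\mathsf T}\tilde\xi$, so the argument of Proposition 3.1 shows that $k$ is bounded. Then $v\to0$ gives $\tilde q\to0$, and $\chi=y-k\tilde q$ is bounded. Since $J$ is bounded, $f(q)-x_d\to0$. ∎

## 6. Conclusions

For manipulators with bounded model coefficients, position measurements and a bound on the number of disturbance frequencies suffice for global regulation to any target attained at a nonsingular configuration. The controller is smooth and finite-dimensional, and no excitation condition is needed. With a joint reference and its regressor, the same torque loop gives global tracking under configuration-independent disturbances of unknown frequencies.

The results concern boundedness and convergence with exact measurements and unlimited torque. We do not claim Lyapunov stability, a convergence rate or identification of the frequencies, and we report no simulations. Persistent sensor noise can make the monotone gain drift. The search in Section 4 establishes solvability but may have very long transients, so Proposition 3.1 is the natural choice when the Jacobian is known. Tracking under end-effector forces of unknown frequencies is not settled here.

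## A. Appendix: Proof of Lemma 3.1

By (12), $|\frac{d}{dt}\ln\rho|\le c(1+Y)$. Hence $\rho$ and $\xi$ are bounded on every bounded subinterval of $[0,T)$. By (10), $y$ is bounded whenever $\xi$ is. This settles the case $T<\infty$.

Let $T=\infty$ and define

$$\alpha(t)=\exp(-t)+\int_t^{t+2}\big(|v|+|y|+Y\big).$$

The integrability assumptions and the Cauchy–Schwarz inequality give $\alpha(t)\to0$. Take $t$ so large that $\alpha=\alpha(t)\le1$, and put

$$R=\rho(t),\qquad\tau=\sqrt\alpha/R\le1 .$$

The bound on $\frac{d}{dt}\ln\rho$ gives $R/c\le\rho\le cR$ on $[t,t+2]$, with $c$ independent of $t$. For $t'\in[t,t+1]$ and $t''\in[t',t'+\tau]$, (12) then yields

$$|\xi(t'')-\xi(t')|\le c(R^2\tau+\alpha)\le cR\sqrt\alpha .$$

Integrate (10) over $[t',t'+\tau]$. Using $1\le k\le c$ and the last inequality, we get

$$\tau|\xi(t')|\le|y(t'+\tau)|+|y(t')|+c\tau R\sqrt\alpha+c\alpha .$$

Now integrate over $t'\in[t,t+1]$ and divide by $\tau$. Since $\alpha/\tau=R\sqrt\alpha$,

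$$\int_t^{t+1}|\xi|\le cR\sqrt\alpha. \tag{25}$$

It follows that

$$R\le c\int_t^{t+1}\rho\le c+cR\sqrt\alpha .$$

As $\alpha(t)\to0$, the function $\rho$ is bounded. Hence $\xi$ and $y$ are bounded, and by (10) and (12) so are their derivatives. By (25) and the definition of $\alpha$, we have $\int_t^{t+1}(|\xi|+|y|)\to0$. Uniform continuity now gives $\xi\to0$ and $y\to0$. ∎
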